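# The Memory Cost of Sealed Bids in Dynamic Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

When values are independent across buyers and periods, a dynamic auction is commonly thought to need only one number per buyer, a bank balance, as its memory. We ask whether this remains true when outcomes are public but bids stay sealed, as in the computational framework of Zhao et al. It does not. We construct a $T$-period auction with two buyers and independent values, each supported on at most three points, in which $T/2\pm O(\log T)$ bits are necessary and sufficient to earn a $1-\Theta(T^{-5})$ fraction of the optimal revenue. The same threshold governs incentive audits: an ex-post individually rational mechanism earns more than the optimum, yet no deviation policy with $b$ bits gains more than $2^{b/2-T/4}$ against it. In contrast, $O(\log T)$ bits suffice on both sides if buyers see all past bids, and also if they see nothing.

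## 1 Introduction

A dynamic mechanism links today's allocations and payments to earlier behavior. This raises revenue, but the number of histories grows exponentially with the horizon. Computational approaches therefore rely on compressing histories into small summaries.

For auctions with independent values and ex-post participation constraints, the standard justification is the theory of bank accounts. Ashlagi et al. [1] and Mirrokni et al. [12, 13] describe optimal auctions by one scalar per buyer, and Deng et al. [6] extend this approach to budgets. Zhao et al. [18] use it as a benchmark for learned mechanisms. They also distinguish two representations: the summary kept by the mechanism, and the summary kept by a *deviation oracle* that audits it.

In the model of [18], however, a buyer sees past outcomes but not her rivals' reports. The multi-buyer incentive constraints of [10, 13] instead condition on everyone's past reports. With sealed bids, buyers must form beliefs about each other's balances. This prompts our question: *must a seller who sees everything nevertheless keep track of what the buyers believe?*

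We show that he must, and that doing so can be exponentially more expensive than keeping the balances. Table 1 summarizes the results.

| Buyers observe | Bits for a near-optimal mechanism | Bits for a sound audit |
|---|---|---|
| Outcomes and reports | $O(\log T)$ always suffice | $O(\log T)$ always suffice |
| Outcomes only | $T/2-O(\log T)$ can be necessary | $T/2-O(\log T)$ can be necessary |
| Nothing | $O(\log T)$ always suffice | $O(\log T)$ always suffice |

Table 1: Two buyers with independent values. Values, inverse probabilities, penalty weights and inverse accuracy are polynomial in $T$.

The proof solves one family of sealed-bid auctions exactly. Explicit deviation policies certify optimality, and they show that every near-optimal mechanism must compute a truncation of one buyer's posterior. That truncation correlates with an inner product modulo two between the two halves of the sales record. No small-memory device has such a correlation.

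These are asymptotic results at inverse-polynomial accuracy, and they do not explain the five-period experiments in [18]. To our knowledge, they are the first superlogarithmic memory lower bounds, at this accuracy, for auctions with a fixed number of buyers and independent values.

## 2 Dynamic Auctions with Bounded Memory

### 2.1 Auction Model

**Environment.** There are $n$ buyers and $T$ undiscounted periods, with one divisible good per period. In period $\tau$, buyer $i$ privately learns her value $v_{i,\tau}\in[0,\bar v]$, which has a finitely supported mass function $f_{i,\tau}$. All values are independent. She submits a report $r_{i,\tau}$ from the support.

**Mechanisms.** A mechanism has an internal state $c_\tau$, with $c_0$ fixed. Given $(\tau,c_{\tau-1},r_\tau)$, it draws a new state, allocations $x_{i,\tau}\ge0$ with $\sum_i x_{i,\tau}\le1$, and bounded real payments $p_{i,\tau}$. Put
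$$u_i=\sum_\tau(r_{i,\tau}x_{i,\tau}-p_{i,\tau}),\qquad \mathrm{Rev}(M)=\mathbb E\sum_{i,\tau}p_{i,\tau}.$$
Expectations refer to truthful play unless a deviation is specified. **Every mechanism considered is ex-post individually rational:** $u_i\ge0$ almost surely. This corresponds to the budget auctions of [18] with budgets that never bind.

**Disclosure.** In the *sealed* regime, which is that of [18], buyers observe all allocations and payments after each period. In the *open* regime they also observe all reports. In the *blind* regime they observe only their own values until the auction ends.

**Incentives.** Let $U_i(\sigma_i;M)$ be buyer $i$'s expected utility from policy $\sigma_i$ when the others are truthful. The loss in dynamic incentive compatibility (DIC) is
$$\varphi(M)=\sum_i\Big(\sup_{\sigma_i}U_i(\sigma_i;M)-\mathbb E u_i\Big).$$
A mechanism is DIC if $\varphi(M)=0$. Define
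$$\mathrm{OPT}=\sup_{M\text{ DIC}}\mathrm{Rev}(M),\qquad V_\beta=\sup_M\big(\mathrm{Rev}(M)-\beta\varphi(M)\big).$$
The second problem is the penalty formulation of [18], taken over all mechanisms.

### 2.2 Principal-Side and Agent-Side Representations

A *$b$-bit mechanism* has at most $2^b$ states in each period. A *$b$-bit policy* likewise carries one of at most $2^b$ states between periods. It reports using that state and its current value, and updates the state after seeing the period's disclosure. Both may randomize, know the date, and use unlimited computation within a period.

Let $\varphi^b(M)\ge0$ be the DIC loss when only $b$-bit policies are allowed. We say that $b$-bit audits are *$\varepsilon$-sound at weight $\beta$* if
$$\mathrm{Rev}(M)-\beta\varphi^b(M)\le V_\beta+\varepsilon\qquad\text{for every mechanism }M.$$
A sound audit may miss profitable deviations. It only has to prevent the seller from inflating the optimal objective value.

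## 3 A Sealed-Bid Environment and Its Optimal Mechanism

### 3.1 The Environment

Let $T\ge10$ be even, and put $N=T-2=2m$ and $R=3N+1$. Table 2 defines a two-buyer environment with a parameter $Y\in(0,1]$.

| Period | Buyer 1's value (probability) | Buyer 2's value (probability) |
|---|---|---|
| $\tau\le N$ | $0\ (\frac12)$; $\ 10\ (\frac{N-1}{2N})$; $\ 10+N+\tau\ (\frac1{2N})$ | $2$ |
| $N+1$ | $0$ | $10\ (1-\frac1R)$; $\ 10+RY\ (\frac1R)$ |
| $N+2$ | low $2R\ (\frac12)$; high $6R\ (\frac12)$ | low $R\ (\frac12)$; high $5R\ (\frac12)$ |

Table 2: Value distributions.

Define
$$z_\tau=\mathbf 1\{v_{1,\tau}>0\},\quad W=\sum_{\tau\le N}(v_{1,\tau}-10)_+,\quad I=\mathbf 1\{W<R\},\quad \zeta=\mathbf 1\{v_{2,N+1}>10\}.$$
The vector $z$ is uniform on $\{0,1\}^N$. Put $\overline W=\min(W,R)$ and
$$\nu(z)=\mathbb E[I\mid z]\ \ge\ (1-1/N)^N\ \ge\ 1/4.$$

In the optimal mechanism, $z$ is the public sales record and $W$ is buyer 1's hidden balance. A balance of $R$ gives her priority over buyer 2's low type in the last period. Thus $\nu(z)$ is buyer 2's belief that buyer 1 lacks priority. Buyer 2's own balance limits the probability, *as she assesses it*, with which her low type can be served. The seller therefore needs $\nu(z)$ even though he knows $W$.

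### 3.2 The Optimal Mechanism

For a function $h$ on $\{0,1\}^N$ with $0\le h\le\nu$, define $M_h$ as follows, computing $z,W,I,\zeta$ from reports.

- In period $\tau\le N$, sell to buyer 1 at price $10$ if $z_\tau=1$. Otherwise sell to buyer 2 at price $2$.
- In period $N+1$, sell to buyer 2 at price $10$.
- In the last period, give the good to a buyer who reports high, favoring buyer 1. If both report low, allocate
$$x_1=1-I+(1-\zeta)I\frac{W}{R-1},\qquad x_2=\zeta I\frac{h(z)}{\nu(z)}.$$
Buyer 1 pays $2Rx_1+\overline W$ after a low report and $6R-\overline W$ after a high report. Buyer 2 pays $Rx_2+\zeta RY$ after a low report and $(5R-2\zeta RY)x_2$ after a high report.

Let $C=6N+10+\frac{17}4R+\frac12\mathbb E\overline W$. The next two propositions concern the sealed regime. All proofs are in Appendix B.

**Proposition 1.** *[Revenue and incentives of $M_h$] The mechanism $M_h$ is deterministic, charges nonnegative payments, and leaves truthful buyers with nonnegative cumulative utility after every period. Its revenue is $C+\frac14\mathbb E h(z)$. Buyer 1 has no profitable deviation. A policy of buyer 2 gains at most $2R\,\mathbb E[(h(z)-Y)F]$, where $F$ indicates that this policy reports $10+RY$ in period $N+1$ and then reports low with a high value.*

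In particular, $M_{h^*}$ is DIC for $h^*=\min(Y,\nu)$.

For an arbitrary mechanism, let $y\in[0,1]$ be buyer 2's expected last-period allocation, conditional on the first $N$ periods of play (including internal states), on $\zeta=1$, and on both final values being low.

**Proposition 2.** *[Near-optimal mechanisms compute the belief] For every mechanism $M$ and every $\psi:\{0,1\}^N\to[-1,1]$,*
$$\mathrm{Rev}(M)-\varphi(M)\le\mathrm{Rev}(M_{h^*})-\tfrac14\big|\mathbb E[\psi(z)(h^*(z)-yI)]\big|.\tag{1}$$
*Consequently, $V_\beta=\mathrm{OPT}=\mathrm{Rev}(M_{h^*})\le21T$ for all $\beta\ge1$.*

Maximizing over $\psi$ shows that near-optimality forces $\mathbb E[yI\mid z]$ to be close to $\min(Y,\nu(z))$ in $L^1$.

## 4 Memory Bounds

Let $\mathcal D_T$ be the environment of Table 2 with $Y$ chosen by Lemma 2 (Appendix B.4), and put
$$\varepsilon_T=\frac1{5000\,T^4}.$$

### 4.1 Principal-Side History Compression

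**Theorem 4.1.** *[Linear memory for mechanisms] In $\mathcal D_T$ with sealed bids, every $b$-bit mechanism with $b\le T/2-10\log_2T-22$ satisfies*
$$\mathrm{Rev}(M)-\varphi(M)<\mathrm{OPT}-\varepsilon_T.$$
*An exactly optimal DIC mechanism uses $T/2+O(\log T)$ bits.*

Since $\mathrm{OPT}\le21T$, earning a $1-\eta$ fraction of the optimum can require $\Omega(\eta^{-1/5})$ bits. The bound allows randomization, rebates and approximate DIC. It also extends to real-valued summaries.

**Corollary 1.** *[Dimension of recurrent summaries] Suppose a deterministic mechanism for $\mathcal D_T$ with sealed bids has states in $[-1,1]^d$. Suppose also that, for each fixed sequence of later reports, its final allocation to buyer 2 is $\Lambda$-Lipschitz in $c_m$ under the maximum norm, where $\Lambda\ge1$. If $\mathrm{Rev}(M)-\varphi(M)\ge\mathrm{OPT}-\varepsilon_T$, then $d=\Omega(T/\log(\Lambda T))$ as $T\to\infty$.*

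A summary of fixed dimension, such as balances and remaining budgets, can therefore be lossless only if the mechanism is exponentially sensitive to it.

### 4.2 Agent-Side Deviation Oracles

**Theorem 4.2.** *[Linear memory for audits] In $\mathcal D_T$ with sealed bids, there is a deterministic mechanism $M'$ with nonnegative payments such that*
$$\mathrm{Rev}(M')\ge\mathrm{OPT}+\varepsilon_T,\qquad \varphi^b(M')\le2^{b/2-T/4}\quad\text{for all }b.$$
*Hence audits that are $(\varepsilon_T/2)$-sound at a weight $\beta\ge1$ need at least $T/2-2\log_2(2\beta/\varepsilon_T)$ bits. A best response to $M'$ uses $T/2+O(\log T)$ bits.*

The theorem covers the best policy of each size, so better training of the oracle cannot help. An oracle with $T/4$ bits is unsound unless the penalty weight is exponential in $T$.

### 4.3 Full Disclosure and No Disclosure

**Theorem 4.3.** *[Logarithmic memory at both extremes] Consider any environment of Section 2.1, in either the open or the blind regime. Let $f_{\min}$ be the smallest positive probability of a value, and let $0<\varepsilon\le\bar v$.*

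*(a) For every DIC mechanism $M$, some DIC mechanism with $O(n\log(2nT\bar v/\varepsilon))$ bits earns $\mathrm{Rev}(M)-\varepsilon$.*

*(b) For every $\beta\ge2$, audits with $O\big(n\log(n\beta T\bar v/\varepsilon)+n\log\log(4/f_{\min})\big)$ bits are $\varepsilon$-sound at weight $\beta$.*

The open case of (a) is a finite-precision form of the known promised-utility argument [1, 12, 14], included for comparison. In (b), the audited mechanism may use unlimited memory.

## 5 Conclusion

Independence of values does not by itself justify compact representations. Compression succeeds when buyers observe everything or nothing, and it can fail on both sides when they observe only outcomes. Two questions remain open here: how much memory sealed bids require at a fixed relative accuracy, and whether the linear lower bound persists when the value distributions do not change over time.

## References

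[1] I. Ashlagi, C. Daskalakis, and N. Haghpanah. Sequential mechanisms with ex-post participation guarantees. *EC*, 2016. arXiv:1603.07229.

[2] M. Babaioff, Y. A. Gonczarowski, and N. Nisan. The menu-size complexity of revenue approximation. *STOC*, 2017.

[3] G. Brero, A. Eden, M. Gerstgrasser, D. C. Parkes, and D. Rheingans-Yoo. Reinforcement learning of sequential price mechanisms. *AAAI*, 2021. arXiv:2010.01180.

[4] Y. Cai, N. R. Devanur, and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. *STOC*, 2016.

[5] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 1988.

[6] Y. Deng, V. Mirrokni, and S. Zuo. Non-clairvoyant dynamic mechanism design with budget constraints and beyond. *EC*, 2021.

[7] Y. Faenza, S. Fiorini, R. Grappe, and H. R. Tiwary. Extended formulations, nonnegative factorizations, and randomized communication protocols. *Mathematical Programming*, 2015.

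[8] H. Fu, C. Liaw, P. Lu, and Z. G. Tang. The value of information concealment. *SODA*, 2018. arXiv:1707.05875.

[9] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 1993.

[10] S. Liu and C.-A. Psomas. On the competition complexity of dynamic mechanism design. *SODA*, 2018. arXiv:1709.07955.

[11] A. Marcet and R. Marimon. Recursive contracts. *Econometrica*, 2019.

[12] V. Mirrokni, R. Paes Leme, P. Tang, and S. Zuo. Optimal dynamic mechanisms with ex-post IR via bank accounts. arXiv:1605.08840, 2016.

[13] V. Mirrokni, R. Paes Leme, P. Tang, and S. Zuo. Optimal dynamic auctions are virtual welfare maximizers. arXiv:1812.02993, 2018.

[14] S. E. Spear and S. Srivastava. On repeated moral hazard with discounting. *Review of Economic Studies*, 1987.

[15] T. Sugaya and A. Wolitzky. Nonrecursive dynamic incentives: A rate of convergence approach. *Theoretical Economics*, 2025.

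[16] B. H. Zhang et al. Computing optimal equilibria and mechanisms via learning in zero-sum extensive-form games. arXiv:2306.05216, 2023.

[17] H. Zhang and V. Conitzer. Automated dynamic mechanism design. arXiv:2105.06008, 2021.

[18] S. Zhao, A. Greenwald, Y. Jiang, D. Goktas, and Y. Chen. Computational dynamic mechanism design. *NeurIPS*, 2026.

## A Additional Related Work

**Memory of mechanisms.** Mirrokni et al. [12] and Zhang and Conitzer [17] show that mechanisms without memory can be arbitrarily poor. Such results are compatible with logarithmic memory. Brero et al. [3] prove a space lower bound for sequential price mechanisms using correlated values. Menu-size bounds [2] concern the number of outcomes in a static multi-item sale.

**Concealed information.** Fu et al. [8] study the revenue gained by withholding signals from a buyer. Sugaya and Wolitzky [15] compare recursive incentive schemes with nonrecursive ones based on private signals. Both measure the payoff from concealment, whereas we measure its memory requirement.

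**Sources of the techniques.** Lemma 1 is a policy form of auction duality [4], which Liu and Psomas [10] extended to dynamic auctions. The zero-sum view of deviations appears in [16], and multipliers serve as state variables in [11]. Proposition 2 leads to computation in expectation, as studied in [7]. Lemma 3 is the standard discrepancy argument for inner product [5], and correlating a threshold with parity follows the discriminator method [9].

**Position of this work.** The main new step is an exactly solvable auction with independent values whose incentive constraints force a hard function to be computed. The same auction gives both lower bounds.

## B Omitted Results and Proofs

### B.1 Deviations as Changes of Measure

Call a policy *simple* if it passes the current value through a reporting kernel $\kappa_\tau(r\mid v)$ that is determined by the buyer's past reports and past disclosures. Suppressing the buyer's index, define
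$$\ell_\tau(r)=\frac{\sum_v f_\tau(v)\kappa_\tau(r\mid v)}{f_\tau(r)},\qquad
\rho_\tau(r)=\frac{\sum_v f_\tau(v)\kappa_\tau(r\mid v)(v-r)}{f_\tau(r)}.$$
Evaluate these along truthful play, and put $g_\tau=\prod_{t\le\tau}\ell_t(v_t)$. Then $g$ is a nonnegative martingale with $g_0=1$, and $\sum_r f_\tau(r)|\rho_\tau(r)|\le\bar v$. Define the *virtual values*
$$\tilde v^{\beta}_{i,\tau}=v_{i,\tau}-\beta g_{i,\tau-1}\rho_{i,\tau}(v_{i,\tau}).$$

**Lemma 1.** *For every mechanism $M$ and every profile $\sigma$ of simple policies,*
$$U_i(\sigma_i;M)=\mathbb E[g_{i,T}u_i]+\sum_\tau\mathbb E[g_{i,\tau-1}\rho_{i,\tau}(v_{i,\tau})x_{i,\tau}].\tag{2}$$
*Consequently, $\mathcal L_\beta(M,\sigma):=\mathrm{Rev}(M)-\beta\sum_i(U_i(\sigma_i;M)-\mathbb Eu_i)$ satisfies*
$$\mathcal L_\beta(M,\sigma)=\mathbb E\sum_{i,\tau}\tilde v^\beta_{i,\tau}x_{i,\tau}+\sum_i\mathbb E[(\beta-1-\beta g_{i,T})u_i].\tag{3}$$

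*Proof.* The deviator's realized utility is $u_i+\sum_\tau(v_{i,\tau}-r_{i,\tau})x_{i,\tau}$. Given the past transcript of reports, outcomes and states, her report has mass function $f_\tau\ell_\tau$. All other conditional laws of the transcript are unchanged. The transcript through period $\tau$ therefore has density $g_{i,\tau}$ relative to truthful play, which gives the first term of (2).

Given the past transcript, the allocation depends on her current value only through her report. Summing over that value gives the second term. Equation (3) follows from $\mathrm{Rev}(M)=\mathbb E\sum_{i,\tau}v_{i,\tau}x_{i,\tau}-\sum_i\mathbb Eu_i$. ∎

### B.2 Proof of Proposition 1

Allocations are feasible because $h\le\nu$ and because $W\le R-1$ when $I=1$. Payments are nonnegative by inspection. Truthful stage utilities before the last period are nonnegative, and they total $W$ for buyer 1 and $\zeta RY$ for buyer 2. Last-period utilities are at least $-\overline W$ and $-\zeta RY$, respectively. This proves the participation claim.

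Outcomes before the last period reveal only $z$. Buyer 1 therefore assigns probability $1/R$ to $\zeta=1$, so a low report gives her expected allocation $\overline W/(2R)$. Buyer 2 assigns probability $\nu(z)$ to $I=1$, so a low report gives her expected allocation $\zeta h(z)/2$. After any earlier reports of her own, a buyer's expected last-period utilities are as follows.

| Buyer and value | Report low | Report high |
|---|---|---|
| 1, low | $-\overline W$ | $\overline W-4R$ |
| 1, high | $\overline W$ | $\overline W$ |
| 2, low | $-\zeta RY$ | $\zeta RY-2R$ |
| 2, high | $\zeta R(2h(z)-Y)$ | $\zeta RY$ |

Truthful play in the last period thus has expected utility zero, whatever was reported earlier. No earlier lie raises the utility of its own period. The only last-period lie that can help is in the final row, where it gains $2R\zeta(h(z)-Y)$. This proves the incentive claims.

The first $N+1$ periods earn $6N+10$. Expected last-period revenue equals expected last-period welfare, which is $3R+\frac54R+\frac12\mathbb E\overline W+\frac14\mathbb Eh(z)$. ∎

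### B.3 Proof of Proposition 2

Write $\tilde v=\tilde v^{1}$. Since $u_i\ge0$, equation (3) gives, for any simple policies,
$$\mathrm{Rev}(M)-\varphi(M)\le\mathbb E\sum_{i,\tau}\tilde v_{i,\tau}x_{i,\tau}.\tag{4}$$

**Step 1: Buyer 1's policy.** Let $G=0$ if $W\ge R$, let $G=1/2$ if $0<W<R$, and let $G=G_0$ if $W=0$, where $G_0$ makes $\mathbb EG=1$. Since $\Pr(W=0)=(1-\frac1{2N})^N\ge\frac12$, we have $1\le G_0\le2$. Thus $G$ is nonincreasing in $W$.

We choose kernels so that $g_{1,\tau}=\mathbb E[G\mid v_{1,1},\dots,v_{1,\tau}]$ for $\tau\le N$. If $g_{1,\tau-1}=0$, report truthfully. Otherwise, the required ratio $\ell_\tau$ takes a common value $\ell^+\ge1$ at $0$ and $10$, and a value $\ell^-\le1$ at the top value. To implement it:

- move probability mass $(1-\ell^-)/(2N)$ from the top value to report $10$;
- move probability mass $(\ell^+-1)/2$ from value $10$ to report $0$.

Because $\ell_\tau$ has mean one, the second mass is at most the first, which is at most $1/(2N)$. Both moves are therefore feasible. In the last period, buyer 1 always reports low.

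For $\tau\le N$, this gives $\tilde v_{1,\tau}\le0$ when $z_\tau=0$. When $z_\tau=1$, it gives $\tilde v_{1,\tau}\ge10-2\cdot\frac{2N}{N-1}\ge5$.

Now apply (2) to the $N$-period mechanism that posts price $10$ to buyer 1. Neither kind of lie changes her utility there, so
$$\mathbb EW=\mathbb E[GW]+\sum_{\tau\le N}\mathbb E[(v_{1,\tau}-\tilde v_{1,\tau})z_\tau].$$
Since $\sum_{\tau\le N}\mathbb E[v_{1,\tau}z_\tau]=5N+\mathbb EW$, we obtain
$$\sum_{\tau\le N}\mathbb E[\tilde v_{1,\tau}z_\tau]=5N+\tfrac12\mathbb E[WI].\tag{5}$$

**Step 2: Buyer 2's policy.** Fix a function $\lambda:\{0,1\}^N\to[0,2]$. An arbitrary mechanism need not reveal $z$, so buyer 2 uses the guess $\hat z_\tau=\mathbf 1\{x_{2,\tau}<1/2\}$. Put $\hat\lambda=\lambda(\hat z)$. In period $N+1$, with her higher value, she reports truthfully with probability $\hat\lambda/4$. In all other cases she reports $10$. In the last period she always reports low.

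Her virtual values in period $N+1$ are positive, with conditional mean $10+\hat\lambda Y/4$. Also, $g_{2,N+1}=\hat\lambda/4$ if $\zeta=1$, and $g_{2,N+1}\ge1$ if $\zeta=0$.

**Step 3: Bound virtual welfare.** For $\tau\le N$ we have $\tilde v_{2,\tau}=2$. The bounds in Step 1 imply
$$\tilde v_{1,\tau}x_{1,\tau}+2x_{2,\tau}\le z_\tau\tilde v_{1,\tau}+2(1-z_\tau)-\mathbf 1\{\hat z_\tau\ne z_\tau\}.$$
By (5), these periods contribute at most $6N+\frac12\mathbb E[WI]-\Pr(\hat z\ne z)$ to (4). Period $N+1$ contributes at most $10+\frac14\mathbb E[\hat\lambda Y]$.

In the last period, the high virtual values are $6R$ and $5R$. The low ones satisfy
$$2R-4RG\le2R(1-I),\qquad R-4Rg_{2,N+1}\le\zeta R(1-\hat\lambda).$$
When both values are low, $x_1\le1-\zeta x_2$ bounds virtual welfare by
$$2R(1-I)+\zeta Rx_2(2I-1-\hat\lambda).$$
Since $\Pr(\zeta=1)=1/R$, the last period contributes at most
$$\tfrac{17}4R+\tfrac R2\mathbb E[1-I]+\tfrac14\mathbb E[y(2I-1-\hat\lambda)].$$
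Add the three contributions. Replacing $\hat\lambda$ by $\lambda(z)$ changes the sum by at most $\frac12\Pr(\hat z\ne z)$, which the term $-\Pr(\hat z\ne z)$ absorbs. Hence
$$\mathrm{Rev}(M)-\varphi(M)\le C+\tfrac14\mathbb E[y(2I-1)+\lambda(z)(Y-y)].\tag{6}$$

**Step 4: Choose $\lambda$.** Take $\lambda=(1-\psi)\mathbf 1\{\nu>Y\}$. Then, pointwise,
$$y(2I-1)+\lambda(Y-y)\le(1-\psi)\big(Y\mathbf 1\{\nu>Y\}+I\mathbf 1\{\nu\le Y\}\big)+\psi yI.$$
Indeed, if $I=0$, the right side exceeds the left by $(1+\lambda)y$. If $I=1$, the difference is $0$ when $\nu>Y$ and $(1-\psi)(1-y)$ otherwise.

The right side has expectation $\mathbb Eh^*-\mathbb E[\psi(h^*-yI)]$. Substituting in (6), for both $\psi$ and $-\psi$, proves (1). The remaining claims follow because $M_{h^*}$ is DIC and $C+\frac14\le21T$. ∎

### B.4 The Belief Contains an Inner Product

Write $|z|=\sum_\tau z_\tau$ and
$$Q(z)=\sum_{\tau<\tau',\ \tau+\tau'>N}z_\tau z_{\tau'}.$$
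One top value never brings $W$ to $R$, and three always do. Exactly two, in periods $\tau$ and $\tau'$, do so if and only if $\tau+\tau'>N$. Therefore, when $|z|=s$,
$$\nu(z)=a_s-\omega_sQ(z),\tag{7}$$
where $a_s=\Pr(\mathrm{Bin}(s,1/N)\le2)$ and $\omega_s=N^{-2}(1-1/N)^{s-2}$.

**Lemma 2.** *There are $s$, $Y$, and a function $\psi(z)=\pm(-1)^{Q(z)}\mathbf 1\{|z|=s\}$ with a fixed sign, such that, writing $\omega=\omega_s$:*

1. *$\frac1{4N^2}\le\omega\le\frac1{N^2}$ and $\omega/4<Y\le1$;*
2. *$|\nu(z)-Y|\ge\omega/4$ whenever $|z|=s$;*
3. *$\mathbb E[\psi\mathbf 1\{\nu>Y\}]\ge\frac1{36N^2}$ and $|\mathbb E[\psi h^*]|\ge\frac1{576N^4}$.*

*Proof.* Changing one bit changes $Q$ by at most $N$. The bounded-differences form of the Efron–Stein inequality gives $\operatorname{Var}Q\le N^3/4$. Also, $\operatorname{Var}|z|=N/4$. By Chebyshev's inequality, with probability at least $1/2$,
$$\big||z|-m\big|<\sqrt N\quad\text{and}\quad|Q-\mathbb EQ|<N^{3/2}.$$
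At most $9N^2$ integer pairs lie in this range, so some such pair $(s,q)$ has probability at least $1/(18N^2)$. Since $N\ge8$, we have $2\le s\le N$, which gives the bounds on $\omega$.

Let $\Gamma_j=\mathbb E[(-1)^Q\mathbf 1\{|z|=s,\ Q\le j\}]$. Then $|\Gamma_q-\Gamma_{q-1}|\ge1/(18N^2)$. Choose $k\in\{q-1,q\}$ with $|\Gamma_k|\ge1/(36N^2)$. Necessarily $k\ge0$. Take the sign in $\psi$ to be that of $\Gamma_k$.

Consider the two candidates $Y=a_s-\omega(k+\frac14)$ and $Y=a_s-\omega(k+\frac34)$. Both satisfy item 1, because $a_s-\omega q\ge1/4$ is a value of $\nu$ and $\omega\le1/64$. By (7), both satisfy item 2. For both, on $|z|=s$ we have $\nu>Y$ exactly when $Q\le k$, which gives the first part of item 3.

The two resulting values of $\mathbb E[\psi\min(Y,\nu)]$ differ by $\omega|\Gamma_k|/2$. One of them has absolute value at least $\omega|\Gamma_k|/4\ge1/(576N^4)$. Choose that candidate. ∎

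From now on, $Y$, $\omega$ and $\psi$ are as in Lemma 2. Split $z=(z',z'')$ into halves of length $m$.

**Lemma 3.** *Let $S$ take at most $K$ values, with $z''$ independent of $(z',S)$. Let $F\in[0,1]$ be such that $\mathbb E[F\mid z,S]$ depends only on $(S,z'')$. Then*
$$|\mathbb E[\psi(z)F]|\le\sqrt{TK}\;2^{-T/4}.$$

*Proof.* We have $Q(z)=z'^\top Az''+\binom{|z''|}2$, where $A_{jl}=\mathbf 1\{j+l>m\}$. Reversing the columns of $A$ makes it triangular with unit diagonal, so $A$ is invertible over $\mathbb F_2$. The matrix with entries $(-1)^{z'^\top Az''}$ therefore has orthogonal rows and operator norm $2^{m/2}$.

The pair $(S,|z'|)$ has at most $(m+1)K$ values $e$. Put $\alpha_e(z')=\Pr((S,|z'|)=e\mid z')$. By the hypotheses, there are functions $\gamma_e$ bounded by one in absolute value such that
$$\mathbb E[\psi F]=\sum_e\mathbb E\big[\alpha_e(z')(-1)^{z'^\top Az''}\gamma_e(z'')\big].$$
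Using the operator norm, $\alpha_e^2\le\alpha_e$, $\sum_e\alpha_e=1$, and Cauchy–Schwarz,
$$|\mathbb E[\psi F]|\le2^{-m/2}\sum_e\sqrt{\mathbb E\alpha_e^2}\le2^{-m/2}\sqrt{(m+1)K}.$$
Finally, substitute $m=T/2-1$. ∎

### B.5 Proofs of the Lower Bounds

*Proof of Theorem 4.1.* Let $W_m$ be the part of $W$ accumulated in the first $m$ periods. Take $S=(c_m,\min(W_m,R))$, which has at most $3T\cdot2^b$ values. The quantity $y$ is a function of $c_N$, and later values are independent of the first $m$ periods. Lemma 3 therefore applies to $F=yI$ and gives
$$|\mathbb E[\psi yI]|\le\sqrt3\,T\,2^{b/2-T/4}\le\frac1{1152T^4}.$$
By Proposition 2 and Lemma 2,
$$\mathrm{OPT}-\mathrm{Rev}(M)+\varphi(M)\ge\frac14\Big(\frac1{576T^4}-\frac1{1152T^4}\Big)>\varepsilon_T.$$

To run $M_{h^*}$, store $z'$ and then maintain $|z|$ and $Q(z)$ as counters. Also store $\overline W$ and $\zeta$. By (7), these determine the last-period outcome, and they occupy $m+O(\log T)$ bits. ∎

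*Proof of Corollary 1.* Put $\eta=1/(20000T^4)$, and partition the cube into $\lceil2\Lambda/\eta\rceil^d$ cells of diameter at most $\eta/\Lambda$. Replacing $c_m$ by a fixed reachable point of its cell changes $y$ by at most $\eta$.

Suppose $d\log_2\lceil2\Lambda/\eta\rceil\le T/2-10\log_2T-22$. Applying Lemma 3 with the cell in place of $c_m$ gives $|\mathbb E[\psi yI]|\le\eta+1/(1152T^4)$. By (1), the loss is then at least $\frac14\big(\frac1{1152T^4}-\eta\big)>\varepsilon_T$, a contradiction. ∎

*Proof of Theorem 4.2.* Let $M'=M_h$ with $h=\min(Y+\omega\psi/4,\ \nu)$. By items 1 and 2 of Lemma 2, $0\le h\le\nu$ and
$$h-h^*=\tfrac\omega4\psi\,\mathbf 1\{\nu>Y\}.$$
Proposition 1 and item 3 give $\mathrm{Rev}(M')-\mathrm{OPT}\ge1/(2304N^4)\ge\varepsilon_T$.

Buyer 1 cannot gain. For a $b$-bit policy of buyer 2, let $S$ be its state after period $m$, and let $F$ be the indicator in Proposition 1. All later disclosures that precede her final report are functions of $z''$, so Lemma 3 applies. Since $h-Y\le\omega\psi/4$ and $F\ge0$, her gain is at most
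$$\frac{R\omega}2\mathbb E[\psi F]\le\frac{(3N+1)\sqrt{N+2}}{2N^2}\,2^{b/2-T/4}\le2^{b/2-T/4}.$$
As $V_\beta=\mathrm{OPT}$, soundness requires $\beta2^{b/2-T/4}\ge\varepsilon_T/2$, which is the stated bound on $b$.

Finally, a best response reports $10+RY$ in period $N+1$, and then misreports a high value exactly when $h(z)>Y$. It needs only $|z|$ and $Q(z)$, which it computes as in the proof of Theorem 4.1. ∎

### B.6 Proof of Theorem 4.3(a)

**Step 1: Bounded utility increments.** Fix a buyer and suppress her index. Let $\mathcal F_\tau$ be her information after period $\tau$ under truthful play of $M$. Define
$$B_\tau=\mathbb E[u\mid\mathcal F_\tau],\quad X_\tau(r)=\mathbb E[x_\tau\mid\mathcal F_{\tau-1},v_\tau=r],\quad D_\tau(r)=\mathbb E[u\mid\mathcal F_{\tau-1},v_\tau=r]-B_{\tau-1}.$$
Lying in a single period is unprofitable, and $v_\tau$ is independent of $\mathcal F_{\tau-1}$. So, almost surely,
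$$D_\tau(v)\ge D_\tau(r)+(v-r)X_\tau(r)\quad\text{for all }v,r,\qquad\sum_r f_\tau(r)D_\tau(r)=0.\tag{8}$$
In particular, $|D_\tau|\le\bar v$. Set
$$K_\tau=\min(B_\tau,(T-\tau)\bar v),\qquad\Delta_\tau=D_\tau(v_\tau)+K_\tau-\mathbb E[K_\tau\mid\mathcal F_{\tau-1},v_\tau].$$
Then $|\Delta_\tau|\le T\bar v$. Jensen's inequality and $D_\tau\ge-\bar v$ give
$$\mathbb E[K_\tau\mid\mathcal F_{\tau-1},v_\tau]\le\min\big(B_{\tau-1}+D_\tau(v_\tau),\,(T-\tau)\bar v\big)\le K_{\tau-1}+D_\tau(v_\tau).$$
Thus $\Delta_\tau\ge K_\tau-K_{\tau-1}$. Since $K_T=0$, we get $B_0+\sum_\tau\Delta_\tau\ge0$.

**Step 2: Compress.** Let $\delta=\varepsilon/(nT)$. Round every $\Delta_{i,\tau}$ to an adjacent multiple of $\delta$, without bias and with independent coins. Let $c_{i,\tau}$ be the partial sums of the rounded increments. Each takes $O(T^2\bar v/\delta)$ values, which gives the stated number of bits.

The new mechanism has state $c_\tau=(c_{i,\tau})_i$. It draws $(x_\tau,c_\tau)$ from their conditional law in the process above, given $c_{\tau-1}$ and $v_\tau=r_\tau$. It charges $r_{i,\tau}x_{i,\tau}$ in each period and finally rebates $B_{i,0}+T\delta+c_{i,T}$.

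By induction, $(c_{\tau-1},v_\tau,x_\tau,c_\tau)$ has the same law in both processes. Hence rebates are nonnegative, welfare is unchanged, and each expected utility rises by $T\delta$. Revenue is therefore $\mathrm{Rev}(M)-\varepsilon$.

**Step 3: Check incentives.** Extra information can only help a deviator. Reveal the whole state to her in the open regime, and her own coordinate in the blind regime.

In the blind regime, $c_{j,\tau}$ originally depends only on buyer $j$'s values and coins. The state transition thus factors across buyers. In the new mechanism, the rivals' coordinates consequently keep their original law and are independent of the deviator's information.

In either regime, her expected allocation and expected increment from report $r$ are the conditional expectations of $X_\tau(r)$ and $D_\tau(r)$ given the revealed current state. These averages, $\bar X_\tau$ and $\bar D_\tau$, satisfy (8). Under any policy, her payoff is
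$$B_0+T\delta+\sum_\tau\mathbb E[(v_\tau-r_\tau)\bar X_\tau(r_\tau)+\bar D_\tau(r_\tau)]\le B_0+T\delta,$$
with equality under truthful reporting. ∎

### B.7 Proof of Theorem 4.3(b)

**Step 1: One profile of deviations for all mechanisms.** Deterministic mechanisms form a polyhedron in the coordinates $(x,u)$, indexed by report histories. Against such a mechanism, a buyer faces a finite Markov decision problem. Its state consists of her current value and the past reports she sees: all of them in the open regime, and her own in the blind regime. Simple policies based on these reports therefore include a best response. Their occupancy measures form a polytope, on which $\mathcal L_\beta$ is affine.

By the minimax theorem, some such profile $\sigma$ has $\mathcal L_\beta(M,\sigma)\le V_\beta$ for every deterministic $M$. Maximizing (3) over $x$ and $u\ge0$ shows that
$$g_{i,T}\ge1-1/\beta\ \text{ always},\qquad J_\beta(\sigma):=\sum_\tau\mathbb E\max_i(\tilde v^\beta_{i,\tau})_+\le V_\beta.$$
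By the martingale property, the same lower bound holds for every $g_{i,\tau}$.

**Step 2: Compress in the open regime.** Minimizing $J_\beta$ under this lower bound is a Markov control problem with state $g\in[1-1/\beta,\infty)^n$, whose actions are profiles of kernels. Let $H_\tau(g)$ be the optimal cost after period $\tau$. It is attained, because the feasible trees of kernels form a nonempty compact set. Also, $H_0(\mathbf 1)\le V_\beta$.

Put $\delta=\varepsilon/(7n\beta^2\bar vT^2)\le1/T$. If $g\le g'\le(1+\delta)g$ coordinatewise, the kernels that are optimal at $g$ remain feasible at $g'$. Therefore
$$H_\tau(g')\le H_\tau(g)+\beta\delta\bar vT\|g\|_1.\tag{9}$$

Define $\hat\sigma$ by keeping a state $\hat g$, initially $\mathbf 1$. In period $\tau$, use the kernels that are optimal at $\hat g_{\tau-1}$. Then obtain $\hat g_{i,\tau}$ by rounding $\hat g_{i,\tau-1}\ell_{i,\tau}(r_{i,\tau})$ up to a power of $1+\delta$. Every buyer can maintain this state from the public reports. The true densities $g$ of $\hat\sigma$ satisfy
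$$g_\tau\le\hat g_\tau\le(1+2\delta T)g_\tau\le3g_\tau.\tag{10}$$
Each coordinate of $\hat g$ lies in $[\frac12,3f_{\min}^{-T}]$, so it takes $O(T\log(2/f_{\min})/\delta)$ values. This gives the stated number of bits.

Telescoping the Bellman equation with (9), the stage costs evaluated at $\hat g$ sum to at most $H_0(\mathbf 1)+3n\beta\delta\bar vT^2$. By (10), evaluating them at $g$ adds at most $2n\beta\delta\bar vT^2$. Hence
$$J_\beta(\hat\sigma)\le V_\beta+5n\beta\delta\bar vT^2,\qquad g_{i,T}\ge1-1/\beta-2\delta T.\tag{11}$$

**Step 3: Compress in the blind regime.** Replace the policies one buyer at a time. With the other policies fixed, their virtual values are independent of buyer $i$'s values. Minimizing $J_\beta$ over her policy, subject to $g_{i,T}\ge1-1/\beta$, is thus a control problem with the single state variable $g_i$. Her original policy is feasible for it. Step 2 applies to this coordinate and raises $J_\beta$ by at most $5\beta\delta\bar vT^2$. After $n$ replacements, (11) holds.

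**Step 4: Soundness.** Define $\beta'$ by $1/\beta'=1/\beta+2\delta T$, so that $0\le\beta-\beta'\le2\beta^2\delta T$. By (11), the coefficients of $u_i$ in (3) are nonpositive at weight $\beta'$. Thus every mechanism $M$, randomized or not, satisfies
$$\mathrm{Rev}(M)-\beta\varphi^b(M)\le\mathcal L_{\beta'}(M,\hat\sigma)\le J_{\beta'}(\hat\sigma)\le J_\beta(\hat\sigma)+(\beta-\beta')nT\bar v\le V_\beta+\varepsilon.\qquad∎$$
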